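# Contractivity of Lur'e Systems Beyond Constant Metrics: Generic Nonlinearities, Nonlinear Controllers, and Incremental Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known linear matrix inequality (LMI) decides whether one weighted Euclidean norm makes a Lur'e system contracting for all nonlinearities with a given Lipschitz constant. We show that the LMI is necessary under much weaker hypotheses, in continuous and discrete time. If the nonlinearity enters the closed loop and the LMI is infeasible at a given rate, then for a Baire-generic (nonsmooth) nonlinearity no locally Lipschitz, uniformly positive definite Riemannian metric certifies that rate. For such nonlinearities and metrics, locally Lipschitz dynamic controllers do not improve the optimal rate of the LMI design. We also characterize incremental exponential stability of unforced systems in three settings. In discrete time, the condition is the existence of a common norm. For gradient nonlinearities coupling at least three identical axes (two in discrete time), it is the LMI, up to an arbitrarily small loss of rate. For planar continuous-time systems with scalar output, it is the Hurwitz property of all admissible Jacobians.

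## I. INTRODUCTION

A system is contracting when the distance between any two of its trajectories decays exponentially. Much of the strength of this notion comes from the freedom to choose the distance. State-dependent Riemannian metrics have been part of the theory since [2], and they are the basis of nonlinear design by control contraction metrics [3].

For Lur'e systems, the usual tests use a constant metric. Sufficient LMIs appear in [4], [5]. Davydov and Bullo [6] proved necessity for cocoercive nonlinearities. Shima, Davydov and Bullo [1] proved it for Lipschitz, incrementally sector bounded, and monotone nonlinearities, and gave LMIs for controller design. Recent extensions cover neural networks [7] and dissipative Hamiltonian systems [8].

The necessity theorem of [1] has three restrictions: the metric is constant, it is shared by all nonlinearities in the class, and the controller is linear in the state and the nonlinearity. Infeasibility of the LMI therefore says nothing about a designer who knows the nonlinearity and adapts a state-dependent metric and a nonlinear controller to it.

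*Contributions:* We remove these restrictions and then examine what holds without a Riemannian structure.

1. Theorem 1 shows that the LMI of [1] is necessary for contraction in a Riemannian metric for even *one* nonlinearity from a generic set of nonsmooth maps, provided that the nonlinearity enters the closed loop. The set does not depend on the system. Metrics are assumed locally Lipschitz and uniformly positive definite.
2. Theorem 2 shows that, for the same nonlinearities and metrics, no locally Lipschitz time-invariant controller of any order improves the optimal rate of the design LMI.
3. Theorem 3 constructs, for each discrete-time system, one *smooth* nonlinearity whose incremental exponential stability is equivalent to contraction of the whole class in a common norm.
4. Theorem 4 treats systems with $d$ identical axes, where $d\ge3$ in continuous time and $d\ge2$ in discrete time. It shows that the LMI gives the exact worst-case rate of incremental stability, even over smooth gradient nonlinearities.
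5. Theorem 5 shows that Hurwitz Jacobians suffice for incremental exponential stability of planar continuous-time systems with scalar output. An example then shows that Theorem 1 does not extend to smooth nonlinearities and that Theorem 3 does not extend to continuous time.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbb S^n_+$ for the positive definite $n\times n$ matrices. We set $\|v\|_P=\sqrt{v^\top Pv}$ and $\langle A\rangle=A+A^\top$. The vector $[v;w]$ stacks $v$ and $w$, and $A^\dagger$ is the pseudoinverse. Smooth means $C^\infty$.

## II. PRELIMINARIES

### A. Lur'e Dynamics and Notions of Contraction

We consider the continuous-time (CT) or discrete-time (DT) plant

$$\dot x\ \ (\text{or } x^+)=Ax+B_\Psi\Psi(Cx)+Bu,\tag{1}$$

where $x\in\mathbb R^{n_x}$ and $\Psi:\mathbb R^{n_y}\to\mathbb R^{n_\Psi}$. As in [1], the following is assumed throughout.

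**Assumption 1.** The matrix $C$ has full row rank $n_y\ge1$.

The controller $u=Kx+K_\Psi\Psi(Cx)$ gives the closed loop

$$\dot x\ \ (\text{or }x^+)=A_{\rm cl}x+B_{\rm cl}\Psi(Cx),\qquad A_{\rm cl}=A+BK,\quad B_{\rm cl}=B_\Psi+BK_\Psi .\tag{2}$$

We also allow controllers

$$\dot\xi\ \ (\text{or }\xi^+)=k_1(x,\xi),\qquad u=k_2(x,\xi),\qquad \xi\in\mathbb R^{n_\xi},\ n_\xi\ge0,\tag{3}$$

with locally Lipschitz $k_1,k_2$. These maps and the order $n_\xi$ may depend on $\Psi$ in any way.

A *rate* is a number $\eta>0$ in CT and $\eta\in(0,1)$ in DT. Put $\gamma_\eta(t)=e^{-\eta t}$ in CT and $\gamma_\eta(t)=\eta^t$ in DT. A rate $\eta'$ is *slower* than $\eta$ if $\gamma_{\eta'}(1)>\gamma_\eta(1)$.

**Definition 1 (Contractivity).** A forward complete system on $\mathbb R^N$ with flow $\phi_t$ is *contracting* in a distance $\operatorname{dist}$ with rate $\eta$ if

$$\operatorname{dist}(\phi_t(z),\phi_t(z'))\le\gamma_\eta(t)\operatorname{dist}(z,z')\qquad\text{for all }z,z'\text{ and }t\ge0.$$

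A *Riemannian metric* is a locally Lipschitz map $M:\mathbb R^N\to\mathbb S^N_+$ with $M\succeq cI$ for some $c>0$. Its distance $\operatorname{dist}_M$ is the infimum of the lengths $\int\|\dot\sigma\|_{M(\sigma)}$ of piecewise $C^1$ curves $\sigma$ joining two points.

**Definition 2 (Incremental stability).** The system is *incrementally exponentially stable* (IES) with rate $\eta$ if there is $\kappa$ such that

$$|\phi_t(z)-\phi_t(z')|\le\kappa\gamma_\eta(t)|z-z'|\qquad\text{for all }z,z'\text{ and }t\ge0 .$$

Contraction in any distance that is bi-Lipschitz equivalent to the Euclidean one implies IES. For smooth systems, IES is equivalent to $\|D\phi_t(z)\|\le\kappa\gamma_\eta(t)$ for all $z$ and $t\ge0$.

### B. Nonlinearity Conditions

Let $\mathcal L$ be the set of $1$-Lipschitz maps $\mathbb R^{n_y}\to\mathbb R^{n_\Psi}$. If $n_y=n_\Psi$, let $\mathcal G\subset\mathcal L$ consist of the gradient maps. The symbol $\mathcal F$ denotes either class. Both are complete metric spaces under locally uniform convergence.

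Let $\mathcal D$ be the set of matrices of the linear maps in $\mathcal F$, and let $\mathcal D^\circ=\{\Delta\in\mathcal D:\|\Delta\|<1\}$. We will use the following fact:

$$a\ne0,\ |b|\le|a|\quad\Longrightarrow\quad \Delta a=b\ \text{ for some }\Delta\in\mathcal D\text{ with }\|\Delta\|=|b|/|a|.\tag{4}$$

For $\mathcal L$, take $ba^\top/|a|^2$. For $\mathcal G$, take a multiple of a reflection or of the identity.

**Remark 1.** The classes of [1] reduce to these two by substitutions that preserve the form of (1)–(3) and Assumption 1.

- A $\rho$-Lipschitz map with weights $\Theta_y,\Theta_\Psi$ has the form $\Theta_\Psi^{-1/2}\tilde\Psi(\rho\Theta_y^{1/2}y)$ with $\tilde\Psi\in\mathcal L$.
- A map in the incremental sector $[0,\Gamma]$, $\Gamma\neq0$, with weight $\Theta$ has the form $\frac12\Gamma y+\Theta^{-1/2}\tilde\Psi(Ry)$ with $\tilde\Psi\in\mathcal L$. Here $R$ has full row rank and $R^\top R=\frac14\Gamma^\top\Theta\Gamma$.
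- A Lipschitz map whose Jacobian is symmetric and lies between $0$ and $\Gamma\succ0$ has the form $\frac12\Gamma y+\Gamma^{1/2}\tilde\Psi(\frac12\Gamma^{1/2}y)$ with $\tilde\Psi\in\mathcal G$. Unlike [1], we require this Jacobian to exist only almost everywhere.

**Definition 3 (Richness).** A map $\Psi\in\mathcal F$ is *rich* if, for all $y_0,a\in\mathbb R^{n_y}$, all $b\in\mathbb R^{n_\Psi}$ with $|b|\le|a|$, and all $\varepsilon>0$, there are $y$ and $s$ with

$$|y-y_0|<\varepsilon,\qquad 0<s<\varepsilon,\qquad|\Psi(y+sa)-\Psi(y)-sb|<\varepsilon s.\tag{5}$$

**Lemma 1.** The rich maps contain a dense $G_\delta$ subset of $\mathcal F$.

A rich map is not $C^1$ on any open set. Lemma 1 is a variant of known results on typical Lipschitz maps [9], [10], and serves only as a tool. Appendix A proves the form needed here.

### C. The Matrix Inequalities

In this normalization, the analysis LMIs of [1] in the unknown $P\in\mathbb S^{n_x}_+$ are

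$$\begin{bmatrix}\langle PA_{\rm cl}\rangle+2\eta P+C^\top C&PB_{\rm cl}\\B_{\rm cl}^\top P&-I\end{bmatrix}\preceq0\quad\text{(CT)},\tag{6a}$$

$$\begin{bmatrix}A_{\rm cl}^\top PA_{\rm cl}-\eta^2P+C^\top C&A_{\rm cl}^\top PB_{\rm cl}\\B_{\rm cl}^\top PA_{\rm cl}&B_{\rm cl}^\top PB_{\rm cl}-I\end{bmatrix}\preceq0\quad\text{(DT)}.\tag{6b}$$

The design LMIs in the unknowns $W\in\mathbb S^{n_x}_+$, $Z$ and $K_\Psi$ are

$$\begin{bmatrix}\langle AW+BZ\rangle+2\eta W&B_{\rm cl}&WC^\top\\B_{\rm cl}^\top&-I&0\\CW&0&-I\end{bmatrix}\preceq0\quad\text{(CT)},\tag{7a}$$

$$\begin{bmatrix}-\eta^2W&0&WC^\top&(AW+BZ)^\top\\0&-I&0&B_{\rm cl}^\top\\CW&0&-I&0\\AW+BZ&B_{\rm cl}&0&-W\end{bmatrix}\preceq0\quad\text{(DT)}.\tag{7b}$$

We use two facts from [1, Theorems 1 and 2]. Inequalities (6) and (7) are equivalent under $W=P^{-1}$, $Z=KW$. Moreover, (6) makes (2) contracting in $\|\cdot\|_P$ with rate $\eta$ for every $\Psi\in\mathcal L$. Note that a solution at one rate is also a solution at all slower rates.

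We also use the bounded real lemma [11]. Let $G(s)=C(sI-A_{\rm cl})^{-1}B_{\rm cl}$. Suppose that the spectrum of $A_{\rm cl}$ lies in $\{\operatorname{Re}s<-\eta\}$ in CT or in $\{|s|<\eta\}$ in DT, and that $\|G(s)\|<1$ on the boundary of this region. Then (6) is feasible.

## III. MAIN RESULTS

Subsection III-A concerns Riemannian metrics and Subsection III-B concerns IES. Subsection III-C relates the results to earlier work.

### A. Contraction in Riemannian metrics

**Theorem 1 (Analysis with state-dependent metrics).** Consider (2) in CT or DT with $B_{\rm cl}\ne0$, and let $\eta$ be a rate. The following are equivalent:

1. The LMI (6) is feasible.
2. There is $P\in\mathbb S_+^{n_x}$ such that (2) is contracting in $\|\cdot\|_P$ with rate $\eta$ for every $\Psi\in\mathcal L$.
3. For every $\Psi\in\mathcal F$, there is a Riemannian metric, possibly depending on $\Psi$, in which (2) is contracting with rate $\eta$.
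4. For at least one rich $\Psi\in\mathcal F$, there is a Riemannian metric in which (2) is contracting with rate $\eta$.

The equivalence of 1) and 2) is the result of [1]. By statement 4) and Lemma 1, when the LMI is infeasible, only a meagre set of nonlinearities admits a Riemannian metric with rate $\eta$.

**Theorem 2 (Design with nonlinear dynamic controllers).** Consider (1) in CT or DT, and let $\eta$ be a rate. The following are equivalent:

1. The LMI (7) is feasible at every rate slower than $\eta$.
2. For every slower rate $\eta'$, there are $K,K_\Psi,P$ such that (2) is contracting in $\|\cdot\|_P$ with rate $\eta'$ for every $\Psi\in\mathcal L$.
3. For every slower rate $\eta'$, there are a rich $\Psi\in\mathcal F$, a controller (3), and a Riemannian metric on $\mathbb R^{n_x+n_\xi}$ in which the closed loop is contracting with rate $\eta'$.

Both theorems are proved in Appendix B.

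### B. Incremental exponential stability

For $\Delta\in\mathcal D$, write $A_\Delta=A_{\rm cl}+B_{\rm cl}\Delta C$.

**Theorem 3 (Discrete-time models).** Consider (2) in DT. There is a smooth $\Psi_*\in\mathcal F$, depending only on $(A_{\rm cl},B_{\rm cl},C)$ and the class, such that the following are equivalent for every rate $\eta$:

1. There is $\kappa$ with $\|A_{\Delta_{\ell-1}}\cdots A_{\Delta_0}\|\le\kappa\eta^\ell$ for all $\ell\ge1$ and $\Delta_0,\dots,\Delta_{\ell-1}\in\mathcal D$.
2. There is a norm in which (2) is contracting with rate $\eta$ for every $\Psi\in\mathcal L$.
3. System (2) with $\Psi=\Psi_*$ is IES with rate $\eta$.

The proof is in Appendix C.

Next let $n_y=n_\Psi=m$, and consider $d$ identical axes coupled through the nonlinearity:

$$\dot X\ \ (\text{or }X^+)=A_{\rm cl}X+B_{\rm cl}\Psi(CX),\qquad X\in\mathbb R^{n_x\times d}.\tag{8}$$

Here $\Psi$ acts on $\mathbb R^{m\times d}$ with the Frobenius inner product. This is the Lur'e system with matrices $I_d\otimes A_{\rm cl}$, $I_d\otimes B_{\rm cl}$ and $I_d\otimes C$.

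**Theorem 4 (Models with identical axes).** Let $d\ge3$ in CT or $d\ge2$ in DT. There is a smooth gradient map $\Psi_*\in\mathcal G$ on $\mathbb R^{m\times d}$, depending on the system, such that the following are equivalent for every rate $\eta$:

1. The LMI (6) is feasible at every rate slower than $\eta$.
2. For every slower rate $\eta'$, there is $P$ such that (8) is contracting in $\|\cdot\|_{I_d\otimes P}$ with rate $\eta'$ for every $\Psi\in\mathcal L$.
3. System (8) with $\Psi=\Psi_*$ is IES with every rate slower than $\eta$.

The proof is in Appendix D.

**Theorem 5 (Planar continuous-time models).** Consider (2) in CT with $n_x=2$ and $n_y=1$. The following are equivalent:

1. $A_\Delta$ is Hurwitz for every $\Delta\in\mathbb R^{n_\Psi\times1}$ with $\|\Delta\|\le1$.
2. System (2) is IES for every $\Psi\in\mathcal L$, with $\kappa$ and $\eta$ independent of $\Psi$.
3. For every smooth $\Psi\in\mathcal L$, system (2) is IES with some rate.

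The proof is in Appendix E.

**Remark 2.** For smooth $\Psi\in\mathcal L$ in CT, IES with rate $\eta$ yields a smooth Riemannian metric for each slower rate $\eta'$ by the standard construction

$$M(x)=\int_0^Te^{2\eta't}D\phi_t(x)^\top D\phi_t(x)\,dt,\qquad \kappa e^{-(\eta-\eta')T}\le1 .$$

This matrix is uniformly positive definite because the Jacobian of (2) is bounded. Along a solution $\delta$ of the variational equation,

$$\tfrac{d}{dt}\|\delta\|_M^2+2\eta'\|\delta\|_M^2=e^{2\eta'T}|D\phi_T\,\delta|^2-|\delta|^2\le0 .$$

### C. Comparison with other literature

*1) Riemannian case.* The necessity results in [1], [6], [8] assume a common constant metric, so linear maps $\Psi$ suffice as test functions. Linear maps no longer suffice once the metric may depend on $\Psi$. Indeed, [8, Remark 18] notes that a cost-dependent metric can beat the common rate for a quadratic cost. Theorem 1 with $\mathcal F=\mathcal G$ shows that this gain disappears for a generic cost.

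For linear plants with norm-bounded uncertainty and quadratic Lyapunov functions, the reduction of nonlinear or dynamic feedback to linear feedback is classical [12], [13]. The algebraic elimination of the controller in Appendix B follows that line of work. The additional step is to extract a constant matrix from a Riemannian metric for a single nonlinear plant.

*2) Incremental stability.* Lur'e systems with exogenous inputs are treated in [14], and sufficient conditions beyond the circle criterion are given in [15]. Theorems 3 and 4 have neither an input nor a time-varying nonlinearity with which to prescribe the Jacobian along a trajectory.

Their proofs use several known ideas. Changing derivatives along an orbit while keeping the orbit is the idea of Franks' lemma [16]. Attia and Koren [17] realize a particular unstable sequence of Hessians along a run of Nesterov's method. The norm in Theorem 3 is the Rota–Strang norm [18]. The rotating solution in Theorem 4 comes from the theory of complex stability radii [19], where a nonsymmetric linear map serves as the counterexample. Such a map is not available in the gradient class.

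The use of area contraction in Theorem 5 goes back to Olech's work on global asymptotic stability in the plane [20]. Here the conclusion is a uniform incremental estimate.

## IV. EXAMPLE OF A DAMPED OSCILLATOR

Consider

$$\ddot y+a\dot y+\nabla U(y)=0,\qquad y\in\mathbb R^d,\ a>0,$$

where $U$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<\mu<L$. Write $\nabla U(y)=cy+r\Psi(y)$ with $c=(L+\mu)/2$, $r=(L-\mu)/2$ and $\Psi\in\mathcal G$. This is (8) with $G(s)=-r/(s^2+as+c)$.

The LMI (6a) is feasible for some $\eta>0$ exactly when $|G(i\omega)|<1$ for all $\omega$. Sufficiency follows from continuity and the bounded real lemma. For necessity, evaluate (6a) on $[(i\omega I-A_{\rm cl})^{-1}B_{\rm cl};1]$. Since

$$|c-\omega^2+ia\omega|^2-r^2=(\omega^2-\sqrt{L\mu})^2+\big(a^2-(\sqrt L-\sqrt\mu)^2\big)\omega^2,$$

the condition is $a>\sqrt L-\sqrt\mu$.

Suppose now that $0<a\le\sqrt L-\sqrt\mu$.

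- For $d\ge3$, Theorem 4 gives a smooth $U$ for which the oscillator is not IES with any rate.
- For $d=1$, Theorem 5 gives IES for every $U$, and by Remark 2 every smooth $U$ has a Riemannian contraction metric. By Theorem 1, a generic $U$ has none.

Thus statement 3) of Theorem 1 cannot be restricted to smooth maps, and Theorem 4 fails for $d=1$.

Finally, let $d=1$ and $a=0$. A quarter period with stiffness $L$, followed by a quarter period with stiffness $\mu$, maps $(y,\dot y)=(1,0)$ to $(-\sqrt{L/\mu},0)$. The corresponding product of matrix exponentials still has spectral radius greater than one for small $a>0$. For such $a$, no common contraction norm exists, although every $U$ gives IES. Hence Theorem 3 has no general CT counterpart.

## V. CONCLUSION

For generic Lipschitz nonlinearities, the LMIs of [1] give the optimal contraction rate over all Riemannian metrics of Definition 1 and all controllers (3). For incremental exponential stability, we obtained exact conditions in discrete time, for systems with sufficiently many identical axes, and for planar systems with scalar output. We have not characterized IES for general continuous-time systems, and we leave open the case $d=2$ of Theorem 4 in continuous time.

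## APPENDIX

### A. AUXILIARY LEMMAS AND PROOF OF LEMMA 1

**Lemma 2 (Patching).** Let $S\subset U\subset\mathbb R^{n_y}$ with $S$ compact and $U$ open. Let $E:U\to\mathbb R^{n_\Psi}$ be smooth with $E=0$ on $S$. If $\mathcal F=\mathcal G$, assume also that $E=\nabla V$ with $V=0$ on $S$. Let $\Psi_0\in\mathcal F$ be smooth, with $\|D\Psi_0\|<1$ and $\|D\Psi_0+DE\|<1$ on $S$.

Then there is a smooth $\Psi\in\mathcal F$ that equals $\Psi_0+E$ near $S$, such that $\Psi-\Psi_0$ has compact support in $U$ and arbitrarily small supremum norm.

*Proof.* Let $\varrho(y)$ be the Euclidean distance from $y$ to $S$. For small $r_0,\theta>0$, the set $\{\varrho\le r_0\}$ lies in $U$, and both Jacobian norms are at most $1-\theta$ on it. On this set $|E|\le c\varrho$ and, in the gradient case, $|V|\le c\varrho^2$. Here $c$ denotes constants that stay bounded as $r_0$ decreases.

Mollify the indicator of $\{\varrho\le2r\}$ at scale $r$. This gives a smooth $\chi_r$ with values in $[0,1]$, equal to $1$ on $\{\varrho\le r\}$ and $0$ on $\{\varrho\ge3r\}$, with $|\nabla\chi_r|\le c/r$ and $\|\nabla^2\chi_r\|\le c/r^2$. Put

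$$\chi=\frac1\ell\sum_{j=1}^\ell\chi_{4^{-j}r_0}.$$

The derivatives of the summands have disjoint supports, so $\varrho|\nabla\chi|+\varrho^2\|\nabla^2\chi\|\le c/\ell$.

Define $\Psi=\Psi_0+\chi E$ for $\mathcal L$ and $\Psi=\Psi_0+\nabla(\chi V)$ for $\mathcal G$. In both cases, uniformly on $\{\varrho\le r_0\}$,

$$D\Psi=(1-\chi)D\Psi_0+\chi(D\Psi_0+DE)+O(1/\ell).$$

Hence $\|D\Psi\|\le1$ everywhere for large $\ell$. Also $|\Psi-\Psi_0|\le cr_0$. ∎

**Lemma 3 (Gluing).** Let $\Delta_*\in\mathcal D$. For $j=1,2,\dots$, let $\Psi_j\in\mathcal F$ be smooth, with $E_j(y)=\Psi_j(y)-\Delta_*y$ compactly supported in $\mathbb R^{n_y}\setminus\{0\}$. Let $x_j$ solve (2) with $\Psi_j$ on $[0,T_j]$, with $Cx_j(t)\ne0$ throughout. Let $\Phi_j$ be the transition matrix of its variational equation over $[0,T_j]$.

Then there is one smooth $\Psi_*\in\mathcal F$ whose flow satisfies $D\phi_{T_j}(\bar x_j)=\Phi_j$ at suitable points $\bar x_j$, for all $j$.

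*Proof.* Choose compact annuli $\mathcal A_j$, centered at the origin and not containing it, whose interiors contain $\operatorname{supp}E_j$ and all points $Cx_j(t)$. Choose $R_j>0$ so that the sets $R_j\mathcal A_j$ are disjoint and tend to infinity. Put

$$\Psi_*(y)=\Delta_*y+\sum_jR_jE_j(y/R_j).$$

The sum is locally finite and $D\Psi_*$ takes values in $\mathcal D$, so $\Psi_*\in\mathcal F$. The curve $R_jx_j$ solves (2) with $\Psi_*$ and has the same variational equation as $x_j$. ∎

*Proof of Lemma 1.* Take rational $y_0,a,b$ with $|b|<|a|$ and a rational $\varepsilon>0$. The set of $\Psi\in\mathcal F$ that satisfy (5) for some $y,s$ is open.

It is also dense. By mollification and multiplication by a constant slightly below one, smooth maps $\Psi_0$ with $\|D\Psi_0\|<1$ are dense in $\mathcal F$. By (4), choose $\Delta\in\mathcal D^\circ$ with $\Delta a=b$. Apply Lemma 2 with $S=\{y_0\}$ and $E(y)=(\Delta-D\Psi_0(y_0))(y-y_0)$. The resulting map is arbitrarily close to $\Psi_0$ and has derivative $\Delta$ at $y_0$, so it satisfies (5).

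By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$. Replacing $(a,b)$ by $(a',b')$ changes $|\Psi(y+sa)-\Psi(y)-sb|$ by at most $s(|a-a'|+|b-b'|)$. Rational approximation therefore shows that every map in the intersection is rich. ∎

### B. PROOFS OF THEOREMS 1 AND 2

**Lemma 4 (Freezing the metric).** Let $F$ be locally Lipschitz, and let $\dot z=F(z)$ or $z^+=F(z)$ be contracting with rate $\eta$ in a Riemannian metric $M$. Then there is an equilibrium $z_*$. Put $\hat P=M(z_*)$. For each $\varepsilon>0$, all $z,z'$ in some ball around $z_*$ satisfy

$$(z'-z)^\top\hat P(F(z')-F(z))\le-(\eta-\varepsilon)\|z'-z\|_{\hat P}^2\quad\text{(CT)},\tag{9a}$$

$$\|F(z')-F(z)\|_{\hat P}\le(\eta+\varepsilon)\|z'-z\|_{\hat P}\quad\text{(DT)}.\tag{9b}$$

*Proof.* Since $M$ is continuous and uniformly positive definite, $\operatorname{dist}_M$ is complete. Thus $\phi_1$ has a unique fixed point $z_*$. Every $\phi_t$ commutes with $\phi_1$, so $z_*$ is an equilibrium.

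On a fixed ball around $z_*$, there is $c$ with

$$\big|\operatorname{dist}_M(z,z')-\|z'-z\|_{M(z)}\big|\le c|z'-z|^2.\tag{10}$$

Indeed, a curve from $z$ to $z'$ that is no longer than the straight segment stays within $O(|z'-z|)$ of $z$. Along it, the Lipschitz property of $M$ gives $\|v\|_M=(1+O(|z'-z|))\|v\|_{M(z)}$.

In DT, (9b) follows from (10), the identity $F(z_*)=z_*$, and the continuity of $F$ and $M$.

In CT, let $z$ be a point near $z_*$ at which $F$ is differentiable. Fix a unit vector $v$ and $\theta>0$, and let $t\downarrow0$. During $[0,t]$, the solutions starting at $z$ and $z+\theta tv$ stay within $O(t)$ of $z$, and their difference is $\theta tv+O(t^2)$. Differentiability at $z$ therefore gives

$$\phi_t(z+\theta tv)-\phi_t(z)=\theta t\,\big(v+tDF(z)v+o(t)\big).$$

Apply contractivity and (10), and divide by $\theta t$:

$$\|v+tDF(z)v\|_{M(\phi_t(z))}\le e^{-\eta t}\|v\|_{M(z)}+2c\theta t+o(t).$$

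We have $|\phi_t(z)-z|=t|F(z)|+o(t)$, and $M$ is Lipschitz near $z_*$. Comparing first-order terms in $t$ and then letting $\theta\downarrow0$ gives

$$v^\top M(z)DF(z)v+\eta\|v\|_{M(z)}^2\le c'|F(z)|,$$

where $c'$ is independent of $z$ and $v$.

As $z\to z_*$, we have $F(z)\to0$ and $M(z)\to\hat P$, while $DF$ stays bounded. By Rademacher's theorem, almost every $z$ in a small ball thus satisfies

$$v^\top\hat PDF(z)v\le-(\eta-\varepsilon)\|v\|^2_{\hat P}\qquad\text{for all }v.$$

Mollifications of $F$ satisfy this inequality everywhere in a smaller ball. Integrating along segments and passing to the limit proves (9a). ∎

**Lemma 5 (Eliminating the controller).** Let $\Psi$ be rich, and let the closed loop of (1) and (3) be contracting with rate $\eta$ in a Riemannian metric. Then there is $P\in\mathbb S_+^{n_x}$ such that, whenever $|q|\le|Cp|$,

$$B^\top Pp=0\ \Longrightarrow\ p^\top P(Ap+B_\Psi q)\le-\eta\|p\|_P^2\quad\text{(CT)},\tag{11a}$$

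$$\|\Pi(Ap+B_\Psi q)\|_P\le\eta\|p\|_P\quad\text{(DT)}.\tag{11b}$$

Here $\Pi=I-B(B^\top PB)^\dagger B^\top P$ is the $P$-orthogonal projection whose kernel is the range of $B$.

*Proof.* Apply Lemma 4 to the closed-loop right-hand side $F$, with $z=[x;\xi]$ and $z_*=[x_*;\xi_*]$. Define $P$ by

$$\|p\|_P^2=\min_\zeta\|[p;\zeta]\|_{\hat P}^2 .$$

The minimizer is a linear function $\Lambda p$, and $\hat P[p;\Lambda p]=[Pp;0]$.

Fix $p,q$ with $|q|\le|Cp|$. Richness gives $y_i\to Cx_*$ and positive $s_i\to0$ with

$$q_i:=\frac{\Psi(y_i+s_iCp)-\Psi(y_i)}{s_i}\to q .$$

Set $z_i=z_*+[C^\dagger(y_i-Cx_*);0]$ and $z_i'=z_i+s_i[p;\Lambda p]$. Both tend to $z_*$, and $\|z_i'-z_i\|_{\hat P}=s_i\|p\|_P$. Since $CC^\dagger=I$, the $x$-component of $(F(z_i')-F(z_i))/s_i$ equals $Ap+B_\Psi q_i+Bu_i$ for some $u_i$.

In CT with $B^\top Pp=0$, the left side of (9a) is $s_i^2\,p^\top P(Ap+B_\Psi q_i)$. In DT, the left side of (9b) is at least

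$$s_i\|Ap+B_\Psi q_i+Bu_i\|_P\ge s_i\|\Pi(Ap+B_\Psi q_i)\|_P .$$

Divide by $s_i^2$ or $s_i$, let $i\to\infty$, and then let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 1.* The implication 1) ⇒ 2) was recalled in Subsection II-C. The implication 2) ⇒ 3) is immediate, and 3) ⇒ 4) follows from Lemma 1.

Assume 4). Apply Lemma 5 with $(A,B_\Psi,B)$ replaced by $(A_{\rm cl},B_{\rm cl},0)$ and $n_\xi=0$. Whenever $|q|\le|Cp|$, we obtain

$$p^\top P(A_{\rm cl}p+B_{\rm cl}q)\le-\eta\|p\|_P^2\ \ \text{(CT)},\qquad\|A_{\rm cl}p+B_{\rm cl}q\|_P\le\eta\|p\|_P\ \ \text{(DT)}.\tag{12}$$

We finish as in [1]. The form $|Cp|^2-|q|^2$ takes a positive value. By the S-lemma [21], there is $\lambda\ge0$ such that (6) holds with $C^\top C$ and $-I$ multiplied by $\lambda$. If $\lambda=0$, then $PB_{\rm cl}=0$ in CT and $B_{\rm cl}^\top PB_{\rm cl}\preceq0$ in DT. Both contradict $B_{\rm cl}\neq0$. Hence $P/\lambda$ solves (6). ∎

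*Proof of Theorem 2.* The implications 1) ⇒ 2) ⇒ 3) follow from Subsection II-C and Lemma 1.

Assume 3) and fix a rate $\eta'$ slower than $\eta$. Choose $\eta_1,\eta_2$ so that $\eta,\eta_1,\eta_2,\eta'$ are successively slower. Lemma 5 gives (11) at rate $\eta_1$. We construct gains for which (12) holds at rate $\eta_2$.

In DT, take $K=-(B^\top PB)^\dagger B^\top PA$ and $K_\Psi=-(B^\top PB)^\dagger B^\top PB_\Psi$. Then $A_{\rm cl}=\Pi A$ and $B_{\rm cl}=\Pi B_\Psi$, so (11b) gives (12).

In CT, consider the function $p^\top P(Ap+B_\Psi q)+\eta_2$ on the compact set $\{\|p\|_P=1,\ |q|\le|Cp|\}$. By (11a), it is negative wherever $B^\top Pp=0$. By compactness, it is at most $k|B^\top Pp|^2$ for some $k>0$. Then $K=-kB^\top P$ and $K_\Psi=0$ give (12).

If $B_{\rm cl}\ne0$, the S-lemma argument above gives (6) at rate $\eta_2$, and hence at rate $\eta'$. If $B_{\rm cl}=0$, then (12) shows that $\langle PA_{\rm cl}\rangle+2\eta'P$ in CT, or $A_{\rm cl}^\top PA_{\rm cl}-\eta'^2P$ in DT, is negative definite. A large multiple of $P$ then solves (6) at rate $\eta'$. In either case (7) is feasible at rate $\eta'$. ∎

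### C. PROOF OF THEOREM 3

In Appendices C–E we abbreviate $A_{\rm cl},B_{\rm cl}$ to $A,B$.

Let $\mathcal N$ be the unobservable subspace of $(A,C)$. It is also the unobservable subspace of each $(A_\Delta,C)$, and $A_\Delta=A$ on $\mathcal N$. Call $\lambda$ a *visible eigenvalue* of $A_\Delta$ if it is an eigenvalue of the induced map on $\mathbb R^{n_x}/\mathcal N$. Lifting an eigenvector gives $\zeta\in\mathbb C^{n_x}$ with

$$C\zeta\ne0,\qquad CA_\Delta^k\zeta=\lambda^kC\zeta\quad(k\ge0).\tag{13}$$

**1) ⇒ 2).** Define

$$\|p\|_*=\sup\eta^{-\ell}|A_{\Delta_{\ell-1}}\cdots A_{\Delta_0}p|,$$

where the supremum is over all finite sequences in $\mathcal D$, including the empty one. This is a norm, and $\|A_\Delta p\|_*\le\eta\|p\|_*$. By (4), each increment of a map in $\mathcal L$ equals some $\Delta\in\mathcal D$ times the increment of its argument. This proves 2).

**2) ⇒ 3)** holds for any choice of $\Psi_*$, by equivalence of norms.

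**Construction of $\Psi_*$ and proof of 3) ⇒ 1).** If some $A_\Delta$ has spectral radius at least one, take $\Psi_*(y)=\Delta y$. Then 3) never holds. Otherwise there are two cases.

*Case 1: for some $\Delta_*\in\mathcal D^\circ$, the matrix $A_{\Delta_*}$ has a visible eigenvalue $\lambda\ne0$.*

Take $\zeta$ from (13). The orbit $x(k)=A_{\Delta_*}^k\operatorname{Re}(e^{i\theta}\zeta)$ has outputs $y(k)=\operatorname{Re}(e^{i\theta}\lambda^kC\zeta)$. Since $0<|\lambda|<1$, these outputs are nonzero and pairwise distinct for all but countably many $\theta$. Fix such a $\theta$.

Let $\Delta_0,\dots,\Delta_{\ell-1}$ belong to a fixed countable dense subset of $\mathcal D^\circ$. Apply Lemma 2 with $\Psi_0(y)=\Delta_*y$ and $S=\{y(0),\dots,y(\ell-1)\}$. Take $U$ to be a union of disjoint balls around these points that avoid the origin, and set

$$E(y)=(\Delta_k-\Delta_*)(y-y(k))\quad\text{on the }k\text{th ball}.$$

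For the resulting nonlinearity, $x(0),\dots,x(\ell)$ is still an orbit. Its variational transition matrix is $A_{\Delta_{\ell-1}}\cdots A_{\Delta_0}$.

There are countably many such sequences. By Lemma 3, one smooth $\Psi_*$ realizes all of their products as derivatives of its flow. If 3) holds, these products are bounded by $\kappa\eta^\ell$, and 1) follows by density.

*Case 2: for every $\Delta\in\mathcal D^\circ$, all visible eigenvalues of $A_\Delta$ are zero.*

Then $CA^{n_x}=0$, and the characteristic polynomial of $A_\Delta$ is independent of $\Delta\in\mathcal D^\circ$. For real $s>1$, this gives $\det(I-\Delta G(s))=1$ on $\mathcal D^\circ$. Being polynomial in $\Delta$, the identity extends to the linear span of $\mathcal D$.

If $G(s)v\ne0$ for some real $v$, scaling (4) gives $\Delta$ in this span with $\Delta G(s)v=v$, a contradiction. Hence $G\equiv0$, that is, $CA^kB=0$ for all $k\ge0$. Expanding the product now gives

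$$A_{\Delta_{\ell-1}}\cdots A_{\Delta_0}=A^\ell+\sum_{0\le k<\min(\ell,n_x)}A^{\ell-1-k}B\Delta_kCA^k .$$

Take $\Psi_*=0$. Then 3) says $\|A^\ell\|\le\kappa\eta^\ell$, and 1) follows because the sum has at most $n_x$ terms. ∎

### D. PROOF OF THEOREM 4

If $P$ solves (6), then $I_d\otimes P$ solves the corresponding LMI for (8). Hence 1) ⇒ 2) ⇒ 3) for any choice of $\Psi_*$. It remains to construct $\Psi_*$ so that 3) ⇒ 1).

**Step 1: a rotating solution.** Suppose that $s$ is not an eigenvalue of $A$ and $\|G(s)\|\ge1$. Choose $w\in\mathbb C^m\setminus\{0\}$ with $|G(s)w|\ge|w|$, and put $p=(sI-A)^{-1}Bw$.

Identify a complex vector with the real matrix whose first two columns are its real and imaginary parts and whose other columns vanish. Multiplication by $e^{i\theta}$ is then an orthogonal operator $R_\theta$ on the first two columns. By (4), there is a symmetric operator $H_0$ on these columns with $\|H_0\|\le1$ and $H_0(Cp)=w$.

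Put $H(\theta)=R_\theta H_0R_\theta^\top$, extended by zero on the other columns. It is symmetric and has norm at most one. Since $sp=Ap+Bw$,

$$X(t)=e^{st}p\quad\text{solves}\quad\dot X=AX+B\,H(t\operatorname{Im}s)(CX),\tag{14a}$$

$$X(k)=s^kp\quad\text{solves}\quad X^+=AX+B\,H(k\arg s)(CX).\tag{14b}$$

**Step 2: discrete time.** Take $\Psi_*$ from Theorem 3, applied to (8) with $\mathcal F=\mathcal G$. IES with a rate $\eta_1$ bounds all products of length $\ell$ by $\kappa\eta_1^\ell$. Thus $A$ has spectral radius at most $\eta_1$, and (14b) forces $\|G(s)\|<1$ whenever $|s|>\eta_1$. The bounded real lemma makes (6b) feasible at every rate slower than $\eta_1$. Hence 3) ⇒ 1).

**Step 3: reduction in continuous time.** Let $\eta_*$ be the supremum of the rates at which (6a) is feasible, with $\eta_*=0$ if there are none. It suffices to find $\Psi_*$ for which (8) is not IES with any rate larger than $\eta_*$.

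Let $-\alpha$ be the largest real part of an eigenvalue of $A$. If $\alpha\le\eta_*$, take $\Psi_*=0$. Otherwise choose $\eta_j\in(\eta_*,\alpha)$ with $\eta_j\downarrow\eta_*$. By the bounded real lemma, there are $s_j=-\eta_j+i\omega_j$ with $\|G(s_j)\|\ge1$. Let $H_j(t)$ be the operator in (14a) for $s=s_j$. The transition matrix of that equation over $[0,j]$ has norm at least $e^{-\eta_jj}$.

We next approximate this equation by a variational equation of (8).

**Step 4: a thin spiral.** Since $C\ne0$, the matrix $A$ has a visible eigenvalue $\lambda$, and $\operatorname{Re}\lambda\le-\alpha<0$. Take $\zeta$ as in (13), with its phase chosen so that $\operatorname{Re}(\lambda C\zeta)\ne0$. Let $e_1,e_3$ be the first and third coordinate vectors of $\mathbb R^d$. For $\varepsilon\in(0,1)$, put

$$X_\varepsilon(t)=\operatorname{Re}(e^{At}\zeta)e_3^\top+\varepsilon\operatorname{Im}(e^{At}\zeta)e_1^\top,\qquad Y_\varepsilon=CX_\varepsilon .$$

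Then $\dot X_\varepsilon=AX_\varepsilon$. The curve $Y_\varepsilon$ is the image of $e^{\lambda t}C\zeta$ under an injective real-linear map. It is therefore injective, and neither $Y_\varepsilon$ nor $\dot Y_\varepsilon$ vanishes.

Let $\Pi_\varepsilon(t)$ be the orthogonal projection onto $\dot Y_\varepsilon(t)^\perp$, and put

$$H_{j,\varepsilon}(t)=(1-\varepsilon)\Pi_\varepsilon(t)H_j(t)\Pi_\varepsilon(t).$$

This operator is smooth in $t$, is symmetric, has norm less than one, and annihilates $\dot Y_\varepsilon(t)$.

The nonzero analytic function $\operatorname{Re}(\lambda e^{\lambda t}C\zeta)$ has finitely many zeros in $[0,j]$. At every other $t$, the unit tangent of $Y_\varepsilon$ converges as $\varepsilon\downarrow0$ to a matrix supported in the third column, which $H_j(t)$ annihilates. Hence $H_{j,\varepsilon}\to H_j$ in $L^1[0,j]$ by dominated convergence.

By Grönwall's inequality, the transition matrices converge as well. Fix $\varepsilon=\varepsilon_j$ such that the transition matrix $\Phi_j$ of $\dot X=AX+B\,H_{j,\varepsilon}(t)(CX)$ over $[0,j]$ satisfies

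$$\|\Phi_j\|\ge\tfrac12e^{-\eta_jj}.\tag{15}$$

**Step 5: a potential along the spiral.** Let $S=Y_\varepsilon([0,j])$. Apply the tubular neighborhood theorem to a slightly longer arc. It gives an open set $U\supset S$ that avoids the origin, and a smooth $\tau:U\to\mathbb R$ with $\tau(Y_\varepsilon(t))=t$ on $[0,j]$. Regarding $Y$ as a vector, define

$$\nu(Y)=Y-Y_\varepsilon(\tau(Y)),\qquad V(Y)=\tfrac12\nu(Y)^\top H_{j,\varepsilon}(\tau(Y))\,\nu(Y).$$

On $S$ we have $\nu=0$, so $V$ and $\nabla V$ vanish there. Since $D\nu=I-\dot Y_\varepsilon\nabla\tau^\top$ and $H_{j,\varepsilon}\dot Y_\varepsilon=0$,

$$\nabla^2V(Y_\varepsilon(t))=D\nu^\top H_{j,\varepsilon}(t)D\nu=H_{j,\varepsilon}(t).$$

Lemma 2 with $\Psi_0=0$ and $E=\nabla V$ gives a smooth $\Psi_j\in\mathcal G$ that is compactly supported away from the origin, vanishes on $S$, and has these Jacobians on $S$. Thus $X_\varepsilon$ solves (8) with $\Psi_j$ on $[0,j]$, with variational transition matrix $\Phi_j$.

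Lemma 3 with $\Delta_*=0$ combines the maps $\Psi_j$ into one smooth $\Psi_*\in\mathcal G$. If (8) with $\Psi_*$ is IES with a rate $\eta'$, then (15) gives $\frac12e^{-\eta_jj}\le\kappa e^{-\eta'j}$ for all $j$. Letting $j\to\infty$ yields $\eta'\le\eta_*$. ∎

### E. PROOF OF THEOREM 5

Clearly 2) ⇒ 3), and linear maps $\Psi$ show that 3) ⇒ 1).

Assume 1). It suffices to prove 2) for smooth $\Psi$ with uniform constants. Indeed, the mollifications of any $\Psi\in\mathcal L$ lie in $\mathcal L$ and converge uniformly, so their flows converge.

Choose coordinates with $C=[1\ \ 0]$, and write $A=(a_{ik})$ and $y=x_1$. The Jacobian $J(y)=A+B\Psi'(y)C$ has the constant second column $[a_{12};a_{22}]$. By 1) and compactness, there are $0<\alpha\le\beta$, independent of $\Psi$, with

$$f:=-\operatorname{tr}J\in[\alpha,\beta],\qquad h:=\det J\in[\alpha,\beta],\qquad\|J\|\le\beta .$$

If $a_{12}=0$, then $J$ is bounded and triangular, with uniformly negative diagonal entries. Variation of constants then gives the claim. Assume from now on that $a_{12}\ne0$.

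**Step 1: an energy.** Let $v=\dot x$ along a nonconstant solution, so that $\dot v=Jv$ and $v\neq0$. The quantity $g=a_{22}v_1-a_{12}v_2$ depends only on $y$, and $dg/dy=h$. Moreover,

$$\dot v_1=-fv_1-g,\qquad\dot g=hv_1.\tag{16}$$

Let $Q(y)$ be the primitive of $g$ that vanishes at the unique zero of $g$. Then $g^2/(2\beta)\le Q\le g^2/(2\alpha)$. The energy $\mathcal E=\frac12v_1^2+Q$ is therefore comparable to $|v|^2$, uniformly in $\Psi$, and $\dot{\mathcal E}=-fv_1^2$.

Let $\dot\delta=J\delta$, and put $w=\det[v\ \ \delta]/\sqrt{\mathcal E}$. By Liouville's formula,

$$\frac{d}{dt}\sqrt{\mathcal E}=-f\,\frac{v_1^2}{2\mathcal E}\sqrt{\mathcal E},\qquad\dot w=-f\,\frac{Q}{\mathcal E}\,w.\tag{17}$$

**Step 2: uniform decay in (17).** There is $c_0>0$ such that every solution of (16) with measurable coefficients in $[\alpha,\beta]$ satisfies

$$\min\Big\{\int_0^1v_1^2\,dt,\ \int_0^1g^2\,dt\Big\}\ge c_0\big(v_1(0)^2+g(0)^2\big).$$

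Otherwise, take solutions with unit initial data for which the minimum tends to zero. Along a subsequence, the coefficients converge weak-$*$ and the solutions converge uniformly. The limit is a nonzero solution of (16), with coefficients in $[\alpha,\beta]$, for which $v_1\equiv0$ or $g\equiv0$. By (16), either identity forces the other, a contradiction.

The energy changes by a bounded factor in unit time. Thus the integrals of $v_1^2/\mathcal E$ and $Q/\mathcal E$ over any unit interval have a uniform positive lower bound, and both quantities in (17) decay exponentially.

Write $\delta=\sigma v+\tau v^\perp$, where $v^\perp$ is $v$ rotated by $\pi/2$. Then $|\tau||v|$ is comparable to $|w|$. Hence there are uniform $\kappa_1,c>0$ such that, for $0\le s\le t$,

$$|v(t)|\le\kappa_1e^{-c(t-s)}|v(s)|,\qquad|\tau(t)||v(t)|\le\kappa_1e^{-ct}|\delta(0)|.\tag{18}$$

**Step 3: the tangential component.** Taking the inner product of $\dot\delta=J\delta$ with $v$ gives

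$$\dot\sigma|v|^2=\tau\,v^\top\big(Jv^\perp-(Jv)^\perp\big),$$

so $|\dot\sigma|\le2\beta|\tau|$. By (18),

$$|\sigma(t)||v(t)|\le|\sigma(0)||v(t)|+2\beta\int_0^t|\tau(s)||v(s)|\frac{|v(t)|}{|v(s)|}\,ds\le(\kappa_1+2\beta\kappa_1^2t)e^{-ct}|\delta(0)| .$$

Together with (18), this gives $\|D\phi_t(x)\|\le\kappa e^{-ct/2}$, with uniform $\kappa$, whenever $x$ is not an equilibrium. The equations $g=v_1=0$ determine a single point, so the bound holds everywhere by continuity. This proves 2). ∎
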